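# Stabilizing Selfish Caching Games with Overlapping Paths: Tight Bounds on the Capacity Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of selfish caches may have no pure strategy Nash equilibrium (PSNE). We determine how much the cache capacities must change to restore one. Consider $n$ nodes with capacities at most $c$, whose forwarding paths have the path overlap property, i.e., the next hop depends only on the current node and the requested item. We prove that changing each capacity by
$$O\Big(\min\big\{\sqrt n,\ \sqrt{c\ln(2+n/c)},\ c\big\}\Big)$$
slots yields an exact PSNE, for every topology, catalog and request pattern. The bound is optimal up to a constant factor for all $n\ge5$ and $c\ge1$, already on a line with unit costs and two servers. The upper bound allows unequal item sizes, with one slot equal to the largest size. It holds whenever each item, taken alone, has a pure equilibrium under all storage prices. For a fixed network with positive edge costs and equal-sized items, we show that this one-item condition is necessary and sufficient for a bounded change to stabilize every game. It is also necessary and sufficient for every game with large caches to have a nearly exact PSNE at the given capacities. Finally, we show that finding the new capacities and their equilibrium is PPAD-hard on a line.

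**Index Terms.** Caching networks, selfish caching games, Nash equilibrium, near-feasibility, discrepancy.

## I. Introduction

In a caching network, a request travels toward a server and is answered by the first cache that holds the item [2]. When the caches have different owners, each owner stores what is most valuable to its own users, given what the others store. Without a PSNE, every placement leaves some owner wanting to change its contents.

Ma, Yeh and Huang [1] introduced this game on directed graphs and showed that a PSNE can fail to exist. They proposed avoiding *mixed request loops* in the forwarding paths as a remedy, and left necessary and sufficient conditions for (approximate) equilibria as an open problem. We show that this remedy is insufficient. A line has no such loop and offers no choice of paths, yet it can have no PSNE.

We therefore study another parameter available to a network designer, the cache capacities, and ask two questions. *First, can a small change of the capacities always restore an exact equilibrium? Second, how small can the change be?* Under the path overlap property of [1], the first answer is yes, even if the network is full of mixed request loops. The second answer is of order
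$$\Phi(n,c)=\min\big\{\sqrt n,\ \sqrt{c\ln(2+n/c)},\ c\big\}$$
slots per cache. As networks grow, the required change is thus a vanishing fraction of $c$ exactly when $c$ grows faster than $\log n$.

Our contributions are as follows.

- *Existence of an Exact PSNE:* A change of $O(\Phi(n,c))$ slots suffices under path overlap, even with unequal-sized items. The same bound covers selfish routing to the nearest copy under symmetric costs. It also covers providers with many caches, if no single item creates a cyclic dependence among providers (Theorem 2 and Lemma 1).
- *A Matching Lower Bound:* A change of $\Omega(\Phi(n,c))$ slots is sometimes necessary, for all $n\ge5$ and $c\ge1$, even on a line with equal-sized items (Theorem 4).
- *A Necessary and Sufficient Condition:* For positive costs and equal-sized items, we characterize the forwarding paths under which a bounded change always suffices. The same paths are the ones under which large caches always admit nearly exact equilibria (Theorem 3). Loops that mix different items play no role in the condition.
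- *Complexity:* Computing a stabilized equilibrium is PPAD-hard, even when a constant fraction of each capacity may be changed (Theorem 5).

Section II reviews related work, and Section III gives the model. Section IV treats existence, Section V the lower bound, and Section VI complexity. Section VII concludes.

## II. Related Work

**Selfish Caching Games.** Chun *et al.* [3] proved that pure equilibria exist for one item with storage costs and symmetric distances. With capacities, equilibria exist for equidistant nodes [4], hierarchical networks [5], and the neighborhood model of [6]. Gopalakrishnan *et al.* [5] also showed that deciding existence is NP-hard on general undirected networks. They proved that fractional equilibria always exist and are PPAD-complete to find. In the model with fixed paths, [1] obtains approximate equilibria for unequal-sized items when all requests follow one tree to one server. We know of no earlier bound on the capacity change needed for an exact equilibrium in these games.

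**Near-Feasible Equilibria.** Relaxing supply to recover an equilibrium goes back to Starr [7]. It underlies Budish's approximate competitive equilibria [8] and the near-feasible stable matchings of Nguyen and Vohra [9]. Csáji [10] gives bounds for hypergraph matchings that grow with the hyperedge size. In our setting one item may occupy all $n$ caches, and direct Shapley–Folkman rounding gives an error of order $n$. Our upper bound follows the scheme of this literature, a fractional equilibrium followed by rounding, and uses Everett's Lagrangian argument [11]. Csáji [12] recently proved near-feasible matching with couples PPAD-hard by a reduction from Pure-Circuit [13], which is also our starting problem.

**Discrepancy and Lipschitz Games.** Our rounding lemma combines known tools: Spencer's theorem [14], bitwise rounding [15], the variance-corrected exponent of Bansal [16], and an eigenvalue argument in the style of [17]. Azrieli and Shmaya [18] used two teams playing matching pennies to build games with weak interactions and no approximate pure equilibrium. We borrow that zero-sum principle. The new ingredient in our lower bound is a sparse game with many actions, realized by periodic placements on a line. It gives the correct logarithmic factor.

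## III. System Model

### A. Caching Strategies and Routing Costs

We use the model of [1]. There is a set $V$ of $n$ nodes and a finite set $\mathcal I$ of items. Item $i$ has size $L_i\in(0,1]$, and node $v$ has capacity $c_v\ge0$. For *equal-sized* items, all $L_i=1$ and all capacities are integers.

A strategy profile specifies the set $S_i\subseteq V$ of nodes that cache each item $i$. It is feasible if $\sum_{i:v\in S_i}L_i\le c_v$ for all $v$.

Node $s$ requests item $i$ at rate $\lambda_{(s,i)}\ge0$. The request follows a simple path $p^{(s,i)}$ whose last node, and no other, is a designated server of $i$. Edges have nonnegative costs. Let $d_{si}(S)$ be the cost of returning the item along this path from its first node in $S$, or from the server if there is none. The payoff of $s$ is its caching gain
$$g_s=\sum_{i\in\mathcal I}\lambda_{(s,i)}\big(d_{si}(\emptyset)-d_{si}(S_i)\big).$$

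We call $q_{si}=\lambda_{(s,i)}d_{si}(S_i\setminus\{s\})$ the *value* of $i$ to $s$. Up to a term that $s$ does not control, $g_s$ is the total value of the items that $s$ caches.

**Definition 1 (Path Overlap Property [1]).** Whenever $v$ lies on $p^{(s,i)}$, the part of $p^{(s,i)}$ starting at $v$ is $p^{(v,i)}$.

Destination-based forwarding and unique shortest paths both have this property.

### B. Separable Caching Games

Our upper bound applies to a wider class, which contains the game above.

**Game 1 (Separable Caching Game).**

- *Players:* each player $a$ owns a set $V_a$ of nodes, and these sets partition $V$.
- *Strategies:* player $a$ chooses feasible contents for the caches in $V_a$.
- *Payoffs:* $g_a=\sum_i g_{ai}(S_i)$, for arbitrary functions $g_{ai}:2^V\to\mathbb R$.

A PSNE is a feasible profile in which no player has a profitable feasible deviation. For nonnegative payoffs, a *$\beta$-approximate PSNE* is a feasible profile in which no such deviation gives a player more than $\beta$ times its payoff.

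**Definition 2 (Stabilizable Game).** A game is *$\Delta$-stabilizable* if it has a PSNE for some capacities $c'_v\ge0$ with $|c'_v-c_v|\le\Delta$ for all $v$.

The new capacities may depend on the request rates. Payoffs and paths stay the same.

## IV. Existence of Equilibria

### A. An Example with No PSNE

A mixed request loop [1] is a directed cycle through at least three distinct nodes, each of whose edges carries some request.

**Theorem 1.** There is a selfish caching game with the path overlap property and no mixed request loop that has no PSNE.

*Proof.* Take the line $0,1,2,3,4$ with unit costs, sizes and capacities. Node 4 is the server of item $A$, and node 0 is the server of items $B$ and $Z$. The end nodes request nothing, and the other rates are:

| Node | $A$ | $B$ | $Z$ |
|---|---|---|---|
| 1 | 2 | 3 | 0 |
| 2 | 4 | 0 | 3 |
| 3 | 5 | 2 | 0 |

In a PSNE, each of these three nodes caches an item that it requests.

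- Node 3 values $A$ at 5. It values $B$ at 4 if node 1 caches $B$, and at 6 otherwise. So node 3 caches $A$ exactly when node 1 caches $B$.
- Node 1 values $B$ at 3. It values $A$ at 2 if node 2 caches $A$, and at 4 or more otherwise. So node 1 caches $B$ exactly when node 2 caches $A$.
- Node 2 values $Z$ at 6. It values $A$ at 4 if node 3 caches $A$, and at 8 otherwise. So node 2 caches $A$ exactly when node 3 does not.

These three conditions are inconsistent. ∎

Hence Theorem 2 of [1] does not hold as stated: a sequence of reactions can return to its origin by using links in both directions. Existence does hold if loops through two nodes are also excluded, since the nodes can then choose in topological order.

### B. Existence of a PSNE after a Small Capacity Change

We first consider each item alone, with capacities replaced by prices.

**Definition 3 (Solvable Item).** Given prices $\pi\in\mathbb R_{\ge0}^V$, the *price game* of item $i$ lets each player $a$ choose any subset of $V_a$. If $S$ is the union of the choices, player $a$ receives $g_{ai}(S)-\sum_{v\in S\cap V_a}\pi_v$. Item $i$ is *solvable* if this game has a PSNE for every $\pi$.

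**Lemma 1.** Every item is solvable in each of the following cases.

1. Each node is a player, and the path overlap property holds.
2. Each player receives the total gain of its nodes. For each item, the players can be ordered so that every intermediate node on a player's paths belongs to that player or to an earlier one.
3. Each node is a player and fetches each item from the nearest copy, under finite symmetric distances.

*Proof.* In case 1, let the nodes best respond in increasing order of path length. In case 2, use the given order. In both cases, later choices do not affect earlier players.

Case 3 is the greedy argument of [3]. Put $\rho_v=\pi_v/\lambda_{(v,i)}$, with $\rho_v=\infty$ if the rate is zero. Scan the nodes by increasing $\rho_v$, and add $v$ if no server or previously added node is within distance $\rho_v$. A node that is not added does not want to cache. If $v$ is added, every node $u$ added later is at distance more than $\rho_u\ge\rho_v$, so $v$ wants to keep its copy. ∎

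**Theorem 2.** There is an absolute constant $C$ such that the following holds. In a separable caching game whose items are all solvable, for every $c\ge1$ there are capacities $c'_v\ge0$ that admit a PSNE and satisfy
$$|c'_v-c_v|\le C\max\{1,c_v/c\}\,\Phi(n,c)\qquad\text{for all }v.$$
They are integers if the sizes and the original capacities are. In particular, if all $c_v\le c$, the game is $C\Phi(n,c)$-stabilizable.

*Proof.* See Appendix A. ∎

The proof finds one price per cache at which mixtures of one-item equilibria fit the capacities. It then selects one equilibrium per item while nearly preserving all loads. The prices are only a proof device, and nobody pays them.

The change never needs to exceed $C\sqrt n$, however large the caches and the catalog are. By first adding $\lceil C\sqrt n\rceil$ slots everywhere, a designer can also stabilize the game by only *adding* $O(\sqrt n)$ slots per cache.

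### C. Existence of an Approximate PSNE

If the capacities cannot be changed, large caches still come close to equilibrium.

**Corollary 1.** In Theorem 2, suppose that all $g_{ai}\ge0$, all $c_v\ge c\ge2$, and $\varepsilon=2C\Phi(n,c)/c\le1/4$. Then the original game has a $\frac1{1-2\varepsilon}$-approximate PSNE.

*Proof.* See Appendix A. ∎

Thus caches with at least a constant times $\delta^{-2}\log n$ slots admit a $(1+\delta)$-approximate PSNE, for $0<\delta\le1$.

### D. A Necessary and Sufficient Condition

A *forwarding pattern* consists of a server set and one forwarding path from each node. Path overlap is not assumed here.

**Theorem 3.** Fix a network with positive edge costs and a family $\mathcal R$ of forwarding patterns. Consider all selfish caching games on it with equal-sized items, where each item uses a pattern from $\mathcal R$. The following are equivalent.

1. Every item using a pattern from $\mathcal R$ is solvable, whatever its request rates.
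2. There is a $\Delta$ such that all these games are $\Delta$-stabilizable.
3. For every $\beta>1$ there is a $c_0$ such that all these games with capacities at least $c_0$ have a $\beta$-approximate PSNE.

*Proof.* See Appendix B. ∎

This answers the existence question of [1] in the regime of large caches. Condition 1 concerns one pattern at a time, so patterns that satisfy it can be combined freely.

The condition can fail. Let three nodes each forward one item through the next node of a triangle and then to the server. With unit rates and costs and prices $3/2$, each node caches the item exactly when the next one does not.

## V. A Matching Lower Bound

Let $\Delta^*(n,c)$ be the least $\Delta$ such that every selfish caching game with $n$ nodes, equal-sized items, capacities at most $c$ and the path overlap property is $\Delta$-stabilizable.

**Theorem 4.** For all integers $n\ge5$ and $c\ge1$,
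$$\Delta^*(n,c)=\Theta\big(\Phi(n,c)\big),$$
with absolute constants. The lower bound holds on a line with unit costs, servers at its two ends, and all capacities equal to $c$.

*Proof.* See Appendix C. ∎

We describe here the two building blocks of the construction.

### A. Threshold Behavior on a Line

The end nodes request nothing, and their caches affect no other node. Each item is stored at one end, and *upstream* means toward that end. An item is *private* if only one node requests it.

We give each inner node $v$ a *room* $R_v\in\{0,\dots,c\}$. The node has $c-R_v$ private items of value $2$ and $2c$ private items of value $1-\frac1{2n}$. These are the values when no other node caches the item.

Every other request of $v$ has a *window*, consisting of the $\rho\ge0$ inner nodes immediately upstream. The request is *exposed* if no node in its window caches the item. We use two kinds of requests.

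- A *firm* request has any chosen window and rate $1/(\rho+\frac12)$.
- A *marginal* request has all upstream inner nodes as its window, and rate $1/(\rho+1)$.

Let $F_v$ and $M_v$ be the numbers of exposed firm and exposed marginal requests of $v$.

**Lemma 2.** Let $\Delta\le c$. In every PSNE for capacities within $\Delta$ of $c$, each inner node $v$ obeys the following rules.

- **(R1)** Apart from its own private items, $v$ caches only items for which it has an exposed request.
- **(R2)** If $F_v+M_v\le R_v-\Delta$, it caches all such items.
- **(R3)** If $F_v\ge R_v+\Delta$, it caches no item for which its request is marginal.

*Proof.* Node $v$ always has at least $2c\ge c'_v$ items of positive value. So it fills its cache and stores nothing that it does not request. Private items therefore have their stated values.

An exposed firm request has value above 1, and an exposed marginal request has value exactly 1. An unexposed request has value at most $\rho/(\rho+\frac12)<1-\frac1{2n}$. The rules follow because $v$ caches $c'_v$ items of highest value. ∎

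### B. Periodic Placements

We group the requesters of an item into consecutive *stations*, numbered from upstream. A *repeater of period $N$* is a station consisting of a *helper* node, possibly with a *reader* node upstream of it. Both make firm requests, with windows that reach just far enough to cover the preceding $N-1$ stations.

Helpers make no marginal requests, and a helper's room exceeds its number of firm requests by at least $\Delta$. Rules (R1) and (R2) then give:

- **(R4)** A repeater contains a copy of the item if and only if none of the preceding $N-1$ stations does. Its reader's request is exposed in exactly this case.

This holds even if the reader is overloaded, because the helper then takes the copy.

Along a chain of repeaters, copies appear at every $N$-th station. The phase of this pattern carries one of $N$ values along the line, while exposing the item at only a $1/N$ fraction of the stations. A cache of size $c$ can therefore react to about $cN$ items, which is the source of the logarithm in Theorem 4.

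## VI. Complexity of Finding a Stabilized PSNE

Theorem 2 relies on a fixed point. The next result shows that it has no polynomial-time version unless all of PPAD can be solved in polynomial time.

**Theorem 5.** For equal-sized items on a unit-cost line with all capacities $c$, it is PPAD-hard to find capacities within $c/11$ of $c$ together with a PSNE for them. This holds even when $c/11\ge C\sqrt n$, so that a solution is guaranteed to exist.

*Proof.* See Appendix D. ∎

## VII. Conclusion

Under the path overlap property, selfish caching can always be stabilized by changing each capacity by $O(\Phi(n,c))$ slots, and a line already requires this much. On a fixed network with positive costs and equal-sized items, a bounded change always suffices exactly when every item is solvable on its own.

Several questions remain. The constants in our lower bound are far from optimized. We do not know whether the approximation factor in Corollary 1 is tight, or whether homogeneous requests allow a smaller change. We have also not characterized the forwarding paths that guarantee an exact PSNE with no change at all.

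## Appendix A: Proofs of Theorem 2 and Corollary 1

Write $\ell=\ln(2+n/c)$. If $n>c$, then $c\ell\le n\ln3$, because $\ln(2+x)/x$ is decreasing.

We use Spencer's theorem [14]: if $k\le m$ and $B\in[-1,1]^{m\times k}$, then some $\xi\in\{-1,1\}^k$ has $\|B\xi\|_\infty=O(\sqrt{k\ln(2m/k)})$.

**Lemma 3.** Let $c\ge1$, and suppose that $n\le c$ or $\ell\le c/100$. Let $Q_i\subseteq[0,1]^n$ be finite sets. Let $y_i\in\operatorname{conv}Q_i$, with every coordinate of $\sum_i y_i$ at most $c$. Then there are $\hat y_i\in Q_i$ with $\|\sum_i(\hat y_i-y_i)\|_\infty=O(\Phi(n,c))$.

*Proof.* Let $A$ have one column for each pair $(i,y)$ with $y\in Q_i$, equal to $y$. Let $P$ be the product of the probability simplices on the sets $Q_i$, and choose $x^0\in P$ with $Ax^0=\sum_i y_i$. Put $m=\min\{n,c\}$. The hypothesis gives $\sqrt{m\ln(2+n/m)}=O(\Phi(n,c))$.

If a point of $P$ has $k$ fractional coordinates, they belong to at most $k/2$ of the simplices.

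*Step 1: Reducing to at most $8m$ fractional coordinates.* If $n\le c$, take a vertex $x$ of $\{x\in P:Ax=Ax^0\}$. It satisfies $k\le k/2+n$, so $k\le2n$.

Now let $n>c$. Put $\theta=\sqrt{\ell/c}\le1/10$ and $D=11\sqrt{c\ell}$. Define
$$f_v^\pm(x)=\pm\theta\,\big(A(x-x^0)\big)_v+10\theta^2\sum_jA_{vj}^2x_j(1-x_j),\qquad \Psi=\sum_{v,\pm}e^{f_v^\pm}.$$
Let $x$ minimize $\Psi$ over $\{x\in P:\|A(x-x^0)\|_\infty\le D\}$. Then $\Psi(x)\le\Psi(x^0)\le2ne^{10\ell}$. Each row whose constraint is tight contributes at least $e^{\theta D}=e^{11\ell}$. So at most $2ne^{-\ell}\le2c$ rows are tight.

Suppose that $x$ has $k>8c$ fractional coordinates. Let $E$ be the space of directions on these coordinates that preserve the simplex sums and the tight rows. Then $\dim E\ge k/2-2c>k/4$. On these coordinates, the Hessian of $\Psi$ at $x$ is $G-20H$, where
$$G=\sum_{v,\pm}e^{f_v^\pm}\nabla f_v^\pm(\nabla f_v^\pm)^{\mathsf T},\qquad H=\operatorname{diag}\Big(\theta^2\sum_{v,\pm}e^{f_v^\pm}A_{vj}^2\Big)_j.$$

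Since $|\partial_jf_v^\pm|\le2\theta A_{vj}$, we have $G_{jj}\le4H_{jj}$. Zero columns of $A$ contribute to neither matrix. On the other coordinates, $H^{-1/2}GH^{-1/2}$ is positive semidefinite with trace at most $4k$. It therefore has at most $k/4$ eigenvalues above 16. Hence $u^{\mathsf T}Gu\le16u^{\mathsf T}Hu$ on a subspace of codimension at most $k/4$, and this subspace contains some nonzero $u\in E$.

Each $Q_i$ contains at most one zero vector, and $u$ sums to zero on each simplex. So $u^{\mathsf T}Hu>0$, and $\Psi$ has negative second derivative along $u$. Both $x+tu$ and $x-tu$ are feasible for small $t$, which contradicts minimality. Thus $k\le8c$.

*Step 2: Rounding the rest.* Move $x$ by an arbitrarily small amount within its face of $P$, so that its coordinates become multiples of $2^{-h}$ for some $h\ge1$. In each simplex, an even number of coordinates are odd multiples of $2^{-h}$. Pair them up. This gives at most $4m$ pairs in total.

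Apply Spencer's theorem to the differences of the paired columns, padded with zeros to $4n$ rows and $\lfloor4m\rfloor$ columns. Move mass $2^{-h}$ within each pair in the direction of its sign. The new point lies in $P$, has no new fractional coordinates, and has coordinates that are multiples of $2^{-h+1}$. Each row changes by $O(2^{-h}\sqrt{m\ln(2+n/m)})$.

Repeat until the point is integral. The errors form a geometric series, and adding the error of Step 1 proves the lemma. ∎

*Proof of Theorem 2.* Put $\omega_v=\max\{1,c_v/c\}$. If $n>c$ and $\ell>c/100$, then $\Phi(n,c)=\Omega(c)$. In this case $c'=0$ suffices, because $c_v\le\omega_vc$. Otherwise Lemma 3 applies.

For $\tau\in\mathbb R_{\ge0}^V$, let $\mathcal E_i(\tau)$ be the set of equilibria $S\subseteq V$ of the price game of item $i$ at prices $L_i\tau$. It is nonempty. It also has a closed graph, since it is defined by weak inequalities. Choose $\bar\tau$ so large that no equilibrium of any item contains $v$ when $\tau_v=\bar\tau$.

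For probability distributions $x_i$ on $2^V$, let $\bar b_v(x)=\sum_iL_i\Pr_{S\sim x_i}[v\in S]$. Map each pair $(\tau,x)$ with $\tau\in[0,\bar\tau]^V$ to all pairs $(\tau',x')$ such that

- $\tau'$ maximizes $\sum_v\tau'_v(\bar b_v(x)-c_v)$ over $[0,\bar\tau]^V$, and
- each $x'_i$ is supported on $\mathcal E_i(\tau)$.

This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(\tau,x)$.

If $\bar b_v>c_v$, then $\tau_v=\bar\tau$ and hence $\bar b_v=0$, which is impossible. If $\bar b_v<c_v$, then $\tau_v=0$. Thus $\bar b_v\le c_v$, with equality whenever $\tau_v>0$.

Apply Lemma 3 to the vectors $(L_i\mathbf 1[v\in S]/\omega_v)_{v\in V}$ for $S\in\mathcal E_i(\tau)$. We obtain sets $S_i\in\mathcal E_i(\tau)$ whose loads $b_v=\sum_{i:v\in S_i}L_i$ satisfy $|b_v-\bar b_v|\le C\omega_v\Phi(n,c)$. Set
$$c'_v=\begin{cases}b_v,&\tau_v>0,\\ \max\{b_v,c_v\},&\tau_v=0.\end{cases}$$
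These capacities satisfy the claimed bound and the integrality statement, and the profile is feasible for them.

Suppose that player $a$ deviates, obtaining payoff $\tilde g_a$ with loads $\tilde b_v$. Summing its equilibrium inequalities over all the price games gives
$$\tilde g_a-g_a\le\sum_{v\in V_a}\tau_v(\tilde b_v-b_v).\tag{1}$$
If the deviation is feasible for $c'$, no term on the right is positive. So the profile is a PSNE. ∎

*Proof of Corollary 1.* Apply Theorem 2, with parameter $c/2$, to the capacities $(1-\varepsilon)c_v\ge c/2$. Since $\Phi$ is nondecreasing in $c$, we get $(1-2\varepsilon)c_v\le c'_v\le c_v$. In particular $c'\ne0$, so the profile is the one built from prices above. It is feasible in the original game.

Applying (1) to the deviation that caches nothing gives $g_a\ge\sum_{v\in V_a}\tau_vb_v$. For any deviation feasible in the original game, (1) then gives
$$\tilde g_a-g_a\le\frac{2\varepsilon}{1-2\varepsilon}\sum_{v\in V_a}\tau_vb_v\le\frac{2\varepsilon}{1-2\varepsilon}\,g_a.\qquad∎$$

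## Appendix B: Proof of Theorem 3

Since $\Phi(n,c)\le\sqrt n$, condition 1 implies condition 2 by Theorem 2, and condition 3 by Corollary 1.

Suppose that condition 1 fails for some pattern, rates and prices $\pi$. The servers of this pattern have zero gain and are never intermediate nodes, so we ignore them. The absence of an equilibrium is expressed by finitely many strict inequalities. We may therefore assume that all $\pi_s>0$. There is also a $\gamma>0$ such that, in every profile of the price game, some node gains at least $\gamma$ by switching.

Give every node capacity $c$. Give each non-server node $s$ a set of $2c$ private items on the same pattern, each of value $\pi_s$ when no other node caches it. Edge costs are positive, so such an item is always worth at least some $\eta>0$ to its owner, where $\eta$ does not depend on $c$.

*Condition 2 fails.* Add the unsolvable item, and consider a PSNE for any capacities in $[1,2c]$. No node caches an item that it does not request, so private items have value $\pi_s$. Hence $s$ caches the added item if its value exceeds $\pi_s$, and does not if its value is below $\pi_s$. This is an equilibrium of the price game, a contradiction. So the game is not $(c-1)$-stabilizable, and $c$ is arbitrary.

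*Condition 3 fails.* Add instead $c$ distinct copies of the unsolvable item. All gains are at most $\Gamma c$, for a constant $\Gamma$ independent of $c$. Choose $\beta>1$ with
$$\delta=(\beta-1)\Gamma<\min\{\eta,\gamma\}/n.$$
In a $\beta$-approximate PSNE, no node can improve by more than $\delta c$.

A node can replace unrequested items by its own private items. So it caches at most $\delta c/\eta<c/n$ unrequested items. Every node $s$ therefore has at least $c$ private items of full value $\pi_s$.

If $s$ caches the set $Y$ of copies, the total value of its cache is at most
$$c\pi_s+\sum_{i\in Y}(q_{si}-\pi_s).$$
It can attain this expression for any $Y$ by filling the other slots with private items of full value.

For each copy, some node gains at least $\gamma$ by switching in the price game. One node does so for at least $c/n$ copies. Switching on all of them improves its gain by at least $\gamma c/n>\delta c$, a contradiction. ∎

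## Appendix C: Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound, we first construct an inconsistent system of conditions on phases. We then realize it on a line and choose the parameters.

### 1) An inconsistent system

Let $N$ and $\mu$ be positive integers, and put
$$K=\mu N,\qquad \Delta=\big\lfloor\sqrt{\mu\ln N}/40\big\rfloor.$$
Given shifts $t_{jk}\in\mathbb Z_N$ for $1\le j,k\le K$, and phases $y,z\in\{1,\dots,N\}^K$, define
$$U_j(r)=\#\{k:r+z_k\equiv t_{jk}\},\qquad W_k(r)=\#\{j:y_j+r\equiv t_{jk}\}.$$
All congruences are modulo $N$. Counting the pairs with $y_j+z_k\equiv t_{jk}$ in two ways gives
$$\sum_jU_j(y_j)=\sum_kW_k(z_k).\tag{2}$$

**Lemma 4.** There are absolute integer constants $N_0$ and $C_0$ such that the following holds for $N\ge N_0$ and $\mu\ge C_0\ln N$. We have $1\le\Delta\le10^{-5}\mu$, and there are shifts for which no $(y,z)$ satisfies all of these conditions:

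- **(a)** $U_j(y_j)>\mu-5\Delta$ for every $j$;
- **(b)** if $z_k<N$, then $W_k(z_k)<\mu-7\Delta$;
- **(c)** if $z_k=N$, then $W_k(r)\ge\mu-9\Delta$ for all $r<N$.

*Proof.* Let $\eta=10^{-5}$. For large $N_0$ and $C_0$, we have $1\le\Delta\le\eta\mu$ and $\Delta\ge\sqrt{\mu\ln N}/80$.

Choose the shifts independently and uniformly, and fix $y$. For each $k$, the numbers $W_k(r)$ are the bin loads when $K$ balls are thrown into $N$ bins. These experiments are independent over $k$. Call $k$ *bad* if $W_k(r)\ge\mu-9\Delta$ for all $r<N$.

We use the reverse Chernoff bound of [19]. It states that if $X$ is binomial with mean $\mu$ and success probability at most $1/2$, and if $0<\epsilon\le1/2$ and $\epsilon^2\mu\ge3$, then $\Pr[X\le(1-\epsilon)\mu]\ge e^{-9\epsilon^2\mu}$. Take $\epsilon^2\mu=(\ln N)/18$. Then $\epsilon\mu>9\Delta$, so
$$\Pr[W_k(r)<\mu-9\Delta]\ge N^{-1/2}.$$

Bin loads are negatively associated [20]. So the probability that several loads all reach a threshold is at most the product of the individual probabilities. Hence
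$$\Pr[k\text{ is bad}]\le(1-N^{-1/2})^{N-1}\le e^{-\sqrt N/2}.$$
More than $\eta K$ indices are bad with probability at most $2^Ke^{-\eta K\sqrt N/2}$. This is at most $N^{-2K}$ for large $N_0$.

For a fixed set $T$ of at most $\eta K$ indices, $\sum_{k\in T}W_k(N)$ is binomial with mean $\mu|T|\le\eta K\mu$. By Bernstein's inequality,
$$\Pr\Big[\sum_{k\in T}W_k(N)>\mu|T|+K\Delta\Big]\le\exp\Big(-\frac{K\Delta^2}{2\eta\mu+2\Delta/3}\Big)\le N^{-5K}.$$

Take a union bound over the at most $2^K$ sets $T$ and the $N^K$ vectors $y$. We obtain shifts such that, for every $y$, at most $\eta K$ indices are bad, and $\sum_{k\in T}W_k(N)\le\mu|T|+K\Delta$ whenever $|T|\le\eta K$.

Suppose that (a), (b) and (c) hold, and let $T=\{k:z_k=N\}$. By (c), $|T|\le\eta K$. By (b),
$$\sum_kW_k(z_k)\le(K-|T|)(\mu-7\Delta)+\mu|T|+K\Delta\le K(\mu-5\Delta).$$
This contradicts (a) and (2). ∎

### 2) Realization on a line

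Take the parameters and shifts of Lemma 4, and let $c\ge2\mu$. The line consists of $K$ *left groups* followed by $K$ *right groups*, between the two servers. Each group has one item, its *signal*, stored at the end of the line on the group's own side.

A *bank* is a run of $N$ helpers, each of room $2\mu$. The $K$ signals of the opposite side are divided among them, $\mu$ to each. When a signal uses a bank, only its assigned helper requests it. The groups are laid out as follows.

- A left group contains, from left to right and for $r=1,\dots,N$: a bank, reader $r$, *inverter* $r$ and *selector* $r$. These are followed by $N-1$ padding banks.
- A right group contains, from right to left and for $r=1,\dots,N$: a bank and reader $r$. These are followed by a *default node* and $N-1$ padding banks.

Each group has at most $3N^2$ nodes, so the line has at most $7\mu N^3$ nodes. We can reach any larger $n$ by adding inner nodes that have only private items. The remaining rooms are:

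| Node | Left reader | Inverter | Selector | Right reader | Default |
|---|---|---|---|---|---|
| Room | $\mu-\Delta$ | $4\Delta$ | $2\Delta$ | $\mu-8\Delta$ | $2\Delta$ |

*Sources.* The first $N$ stations of a signal are single nodes in its own group, called its sources. In a left group, they are the selectors $1,\dots,N$, with marginal requests. In a right group, they are the readers $1,\dots,N-1$, with marginal requests, followed by the default node. The default node makes a firm request whose window contains all upstream inner nodes.

*Repeaters.* All later stations of a signal are repeaters of period $N$ on the opposite side. In each group there, the signal first uses between $0$ and $N-1$ padding banks as repeaters without readers. It then meets the readers $N,N-1,\dots,1$, each forming a repeater with its bank.

We choose the number of padding banks so that reader $r$ lies in a station whose number is congruent to $t_{jk}-r$. Here $j$ and $k$ are the left and right groups concerned, and the rule is the same for signals in both directions.

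*Relay items.* Each left reader has marginal requests for $3\Delta$ further items, stored at the left end. Only its inverter and selector also request them, both firmly. The inverter's window is the reader, and the selector's window is the inverter.

Now suppose that a PSNE exists for capacities within $\Delta$ of $c$. We derive (a), (b) and (c).

**The phases $z$.** By (R1), at most one source caches any given signal. In right group $k$, the default node caches the signal if no earlier source does, by (R2). So exactly one source caches it, and we let $z_k$ be its number.

By (R4) and induction, the signal is cached in exactly the stations numbered $z_k$ modulo $N$. Reader $r$ of left group $j$ therefore has exactly $U_j(r)$ exposed firm requests.

**The phases $y$ and condition (a).** By (R1) and (R2), an inverter caches exactly those relay items that its reader does not. So the number of exposed firm requests of a selector equals the number of relay items that its reader caches. The reader's own relay requests are always exposed. This has two consequences.

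- If $U_j(r)\ge\mu$, the reader caches no relay item, by (R3). By (R2), selector $r$ then caches the signal unless an earlier selector does.
- If $U_j(r)\le\mu-5\Delta$, the reader caches all $3\Delta$ relay items, by (R2). By (R3), selector $r$ then does not cache the signal.

Since $\sum_rU_j(r)=\mu N$, the first case occurs for some $r$. So exactly one selector caches the signal, and we let $y_j$ be its number. The second case gives (a).

**Conditions (b) and (c).** By (R4), reader $r$ of right group $k$ has exactly $W_k(r)$ exposed firm requests. If $z_k<N$, rule (R3) for reader $z_k$ gives (b).

If $z_k=N$, each reader $r<N$ has one exposed marginal request and does not cache that item. Rule (R2) gives $W_k(r)+1>\mu-9\Delta$, which is (c).

This contradicts Lemma 4. Under its hypotheses, we conclude that
$$\Delta^*(n,c)>\sqrt{\mu\ln N}/80\qquad\text{whenever } c\ge2\mu\text{ and }n\ge7\mu N^3.\tag{3}$$

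### 3) Choice of parameters

If $\min\{n,c\}$ is bounded by a constant, then $\Phi(n,c)=O(1)$, and it suffices to show $\Delta^*(n,c)\ge1$. In the example of Theorem 1, give each requesting node $c-1$ private items of very high value. This raises the capacities to $c$ without creating a PSNE.

To lengthen the line, insert $n-5$ nodes between node 3 and the right server, each filled by its own private items. Let $h=n-4$ be the distance from node 3 to that server. Set the rates for $A$ to $5/h$ at node 3 and to $8/(h+1)$ at node 2. All three comparisons in the proof of Theorem 1 keep their outcomes.

Now let $\min\{n,c\}$ be sufficiently large, and choose
$$\mu=\Big\lfloor\min\Big\{\frac c2,\frac n{7N_0^3}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\min\Big\{\Big(\frac n{7\mu}\Big)^{1/3},e^{\mu/C_0}\Big\}\Big\rfloor.$$
The hypotheses of Lemma 4 and (3) hold. Moreover,
$$\mu=\Theta(\min\{n,c\}),\qquad \ln N=\Omega\big(\min\{\ln(2+n/c),\mu\}\big).$$
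For $c>n$, (3) gives $\Omega(\sqrt n)$. For $c\le n$, it gives $\Omega(\min\{\sqrt{c\ln(2+n/c)},c\})$. Both are $\Omega(\Phi(n,c))$. ∎

## Appendix D: Proof of Theorem 5

The following problem, Pure-Circuit, is PPAD-complete [13, Theorem 2.1]. We are given variables and gates. Each gate involves three distinct variables, and each variable is the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ subject to two types of gates.

- A NOR gate has two inputs. Its output is 1 if both inputs are 0, and is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Let $c=11\Delta$, and use the building blocks of Section V. A *block* is a set of items whose first station is one node, its *owner*, with marginal requests. These requests are always exposed. All later stations are repeaters of period 2. Each repeater has a new helper of room $5\Delta$, which suffices because our blocks have at most $4\Delta$ items.

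By (R4), a reader at an odd station is exposed to exactly the items of the block that the owner caches. A reader at an even station is exposed to exactly the others. By inserting repeaters without readers, we can give each reader either parity.

Place one node for each variable in the left half of the line. It owns a block of $4\Delta$ items stored at the left end. Decode the variable as 1 if the node caches the whole block, as 0 if it caches none of it, and as $\bot$ otherwise.

For each variable $u$, place six *amplifiers* in the right half. Each has room $3\Delta$, reads the block of $u$ at an even station, and owns a block of $2\Delta$ items stored at the right end. Let $H_u$ be the total number of items that these amplifiers cache from their own blocks. By (R2) and (R3), $H_u=12\Delta$ if $u=1$, and $H_u=0$ if $u=0$.

*NOR gates.* For inputs $u$ and $v$, the output node has room $5\Delta$ and reads their amplifiers' blocks at odd stations. It has $F=H_u+H_v$ exposed firm requests. It decodes to 1 if $F=0$ and to 0 if $F\ge6\Delta$, so the gate is satisfied.

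*PURIFY gates.* For input $u$, both output nodes read the blocks of the amplifiers of $u$ at even stations. Each has $F=12\Delta-H_u$ exposed firm requests.

- The first output has room $5\Delta$. It decodes to 1 if $F=0$ and to 0 if $F\ge6\Delta$.
- The second output has room $11\Delta$. It decodes to 1 if $F\le6\Delta$ and to 0 if $F=12\Delta$.

So at least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

Every PSNE for capacities within $\Delta$ of $c$ thus decodes to a solution. The number $n$ of nodes is polynomial in the circuit size and does not depend on $\Delta$. Taking $\Delta=\lceil C\sqrt n\rceil$ gives a polynomial-time reduction with $c/11\ge C\sqrt n$. ∎
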